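# Private Continual Release of Real-Valued and Binary Streams: The Critical Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private running sums of real-valued observations are usually released by rescaling a mechanism designed for bits. We ask whether the two problems are equally hard. Recent lower bounds show that they are when the privacy budget satisfies $\epsilon\le1$. We determine the optimal error, up to absolute constants, for every $\epsilon\ge1$, every $\delta\le1/100$ and every number of quantization levels, in both mean squared and maximum error. The answer changes form at a critical budget. For binary streams of length $n$ this budget is $\ln n$. For real-valued streams it is $\ln n+\ln\ln n$ in mean squared error and $\ln n+\frac32\ln\ln n$ in maximum error. Above it, the optimal mean squared error for real-valued streams is $\Theta((e^{-\epsilon}n\ln n)^{2/3})$, which improves on independent staircase noise by a factor of almost $n^{1/3}$. The optimal mechanism adds correlated Gaussian noise and rare independent jumps, and satisfies pure differential privacy. The lower bounds rest on a procedure that locates a changed observation with a success probability that does not decay with $n$.

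## I. Introduction

Travel times, purchases and meter readings arrive as streams of real numbers, and their running totals are useful to the organisations that collect them. Publishing exact totals would disclose every observation. Differential privacy [1] prevents this by adding noise. The standard way to do so on a stream is the binary tree (BT) algorithm [2], [3], which was designed for bits.

Perrier, Asghar and Kaafar [4] study observations in an interval $[0,B]$. They rescale the BT algorithm, and reduce its error by privately replacing $B$ with a smaller threshold. They also report that the gain fades at large privacy budgets, where truncation error overtakes the noise. Both their mechanism and their benchmark treat a real-valued stream as a binary stream in different units. This suggests a question: *is a real-valued stream any harder to release than a binary one, and is rescaling the right way to release it?*

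For $\epsilon\le1$ the answer follows from recent work [5], [6]. A version of the BT algorithm is optimal for bits, and it handles $[0,1]$ at no extra cost. For larger budgets the optimal error does not appear to be known for either kind of stream. We determine it for both. Table I shows the mean squared error under pure privacy.

**Table I.** Optimal mean squared error up to constants, with $B=1$ and $L=\ln n$.

| Budget | Binary | Real-valued |
|---|---|---|
| $1\le\epsilon\le L/2$ | $L^3/\epsilon^2$ | $L^3/\epsilon^2$ |
| $L/2\le\epsilon\le L-1$ | $L-\epsilon$ | $L+\ln L-\epsilon$ |
| $\epsilon=L$ | $1$ | $\ln L$ |
| $\epsilon\ge L+\ln L$ | $ne^{-\epsilon}$ | $(nLe^{-\epsilon})^{2/3}$ |

The two problems are equally hard until $\epsilon$ comes within about $\ln\ln n$ of $\ln n$, and then they separate. Past this point existing mechanisms are far from optimal on real-valued streams. At $\epsilon=\frac54\ln n$, for example, the BT algorithm has mean squared error of order $\ln n$. Adding optimal one-dimensional noise [7], [8] to each observation gives $n^{1/6}$. The optimum is $n^{-1/6}(\ln n)^{2/3}$.

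There are two difficulties. First, an accurate mechanism must correlate its noise over time, but a tree does this by dividing the budget among its levels. Division is very costly when the error decays exponentially in the budget. Our mechanism obtains the correlation without it. Second, a lower bound must resolve the critical budget to within an additive constant. An attack that loses a constant factor at each level of a tree loses a power of $n$ overall, and so misses the critical budget by $\Omega(\ln n)$. Our attack loses only at the levels where it meets noise.

Budgets near $\ln n$ give weak protection, and we do not recommend a choice of budget. Our aim is to complete the trade-off between privacy and error for this problem.

## II. Background

### A. Problem Statement

Rescaling lets us take $B=1$. For an integer $K\ge1$ let $X_K=\{0,1/K,\dots,1\}$, and let $X_\infty=[0,1]$. Binary streams have $K=1$ and real-valued streams have $K=\infty$. A stream is $\sigma\in X_K^n$, with times numbered $0,\dots,n-1$. Its running sums are $c(\sigma,t)=\sum_{i\le t}\sigma(i)$, and $c(\sigma)$ is the vector of these sums.

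A mechanism outputs $\hat c\in\mathbb R^n$. It is *continual* if it produces $\hat c_t$ before seeing $\sigma(t+1)$.

**Definition 1 (Error).** For $z\in\mathbb R^n$ let
$$\operatorname{loss}_1(z)=\max_t|z_t|,\qquad \operatorname{loss}_2(z)=\frac1n\sum_tz_t^2 .$$
For $q\in\{1,2\}$, the error of a mechanism is $\sup_\sigma\mathbb E\operatorname{loss}_q(\hat c-c(\sigma))$.

In both cases $\operatorname{loss}_q^{1/q}$ is a norm. For general $B$, errors are multiplied by $B^q$. The letter $C$ denotes absolute constants, which may change from line to line.

### B. Privacy Definitions

**Definition 2 (Differential Privacy).** Streams are adjacent if they differ in one position. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(\sigma)\in\mathcal A]\le e^\epsilon\Pr[M(\sigma')\in\mathcal A]+\delta$$
for all adjacent $\sigma,\sigma'$ and all measurable $\mathcal A\subseteq\mathbb R^n$. Privacy is *pure* if $\delta=0$.

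Budgets of pure mechanisms add under composition. For streams differing in $k$ positions, iterating the definition gives the same inequality with parameters $k\epsilon$ and $\delta\sum_{i<k}e^{i\epsilon}$.

### C. The BT Algorithm and Correlated Gaussian Noise

**Fact 1** ([2], [3]; see [5] for the maximum error). Consider sequences of $m\ge2$ numbers, where adjacent inputs differ by at most 1 in one position. The BT algorithm with Laplace noise is continual and $(\epsilon,0)$-private. Its noise has mean zero, variance $O(\ln^3m/\epsilon^2)$ at every step, and expected maximum magnitude $O(\ln^2m/\epsilon)$.

These bounds hold for every $\epsilon>0$, because the noise is proportional to $1/\epsilon$. We also use the square-root factorization of [9], in the following form.

**Proposition 1.** *Let $H=1+(1+\ln n)/\pi$. For every $w>0$ there is a centred Gaussian vector $\zeta\in\mathbb R^n$ such that each $\zeta_t$ has variance at least $w^2$ given all the other coordinates, and each running sum of $\zeta$ has variance at most $w^2H^2$.*

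*Proof.* Let $Q$ be the lower triangular Toeplitz matrix whose $k$th subdiagonal is $4^{-k}\binom{2k}{k}$. These are the coefficients of $(1-x)^{-1/2}$, so $Q^2$ is the running-sum matrix. For $k\ge1$ the $k$th coefficient is at most $(\pi k)^{-1/2}$. Hence every row and column of $Q$ has squared norm at most $H$.

Put $\zeta=w\sqrt H\,Q^{-1}\xi$, with $\xi$ standard Gaussian. The inverse covariance is $Q^{\mathsf T}Q/(w^2H)$. Its diagonal entries, which are the reciprocals of the conditional variances, are at most $w^{-2}$. The running sums are $w\sqrt H\,Q\xi$, which gives the second claim. ∎

Throughout, let
$$L=\ln n,\qquad \Lambda=L^{1/2+1/q}.$$
The expected maximum magnitude of these running sums is at most $wH\sqrt{2\ln 2n}$. Thus, for both values of $q$,
$$\mathbb E\operatorname{loss}_q(c(\zeta))\le C(w\Lambda)^q. \tag{1}$$

### D. Goal

Define the *critical budget* $\epsilon^*$, the deficit $a$, and a parameter $\lambda$ by
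$$\epsilon^*=\ln\big(n\min\{K,\Lambda\}\big),\qquad a=\epsilon^*-\epsilon,\qquad \lambda=\min\{L,\ \epsilon+\ln(1/\delta)\}.$$
For pure privacy, $\lambda=L$. We shall prove the following.

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\epsilon\ge1$, $0\le\delta\le1/100$, $1\le K\le\infty$ and $q\in\{1,2\}$. Up to absolute constant factors, the optimal error of an $(\epsilon,\delta)$-private mechanism on $X_K^n$ is*
$$
\begin{cases}
a\,(L\lambda/\epsilon^2)^{q/2}, & a\ge1,\\[3pt]
\mu:=\min\big\{nKe^{-\epsilon},\ (n\Lambda e^{-\epsilon})^{q/(q+1)}\big\}, & a\le1.
\end{cases}
$$
*The upper bounds are attained by continual mechanisms, and for $q=2$ they hold at each time step. The lower bounds hold even for mechanisms that see the whole stream in advance.*

Finer quantization therefore raises the critical budget only until there are about $\Lambda$ levels. Also, once $\epsilon=\Omega(\ln n)$, allowing $\delta=1/100$ gains only a constant factor over pure privacy.

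## III. Motivation and Overview of the Proposed Mechanism

### A. Motivation

For one real number and a large budget, the optimal additive noise is the staircase distribution [7], [8]. It has a narrow spike, of width $w$ say, and a plateau lower by a factor $e^{-\epsilon}$ that covers the possible changes of the input. Its variance is of order $w^2+e^{-\epsilon}/w$. Independent copies give the last running sum a variance of order
$$nw^2+ne^{-\epsilon}/w,$$
which is at best of order $ne^{-2\epsilon/3}$. A tree of height $h\le\epsilon$ with staircase noise gives order $h\,e^{(L-2\epsilon/3)/h}$. This remains $\Omega(L)$ whenever $\epsilon/L$ is bounded below $3/2$.

The term $nw^2$ can be reduced. To protect an observation, it is enough that its spike has width $w$ *given the noise at all other times*. By Proposition 1, such spikes can be made to cancel, leaving a variance of $O(w^2L^2)$. We keep only the rare visits to the plateau independent.

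### B. Overview of the Mechanism

The mechanism has a real version, valid for every $K$, and a grid version for finite $K$. Both assume $\epsilon\ge10$. Write $\Delta_0$ for the unit mass at zero.

> **Mechanism 1.**
>
> *Real version,* with parameter $0<w\le1$. Draw $\zeta$ as in Proposition 1. Let $R=1+2w$ and
> $$g(u)=\frac{e^{-\epsilon}}{2w}\,e^{-(\epsilon/2)\lfloor|u|/R\rfloor},\qquad u\in\mathbb R.$$
> Draw independent *jumps* $\eta_t$ from the distribution proportional to $\Delta_0+g(u)\,du$.
>
> *Grid version.* Set $\zeta=0$ and $w=0$. Let $g(u)=2e^{-\epsilon}e^{-(\epsilon/2)\lfloor|u|/2\rfloor}$ for $u\in\frac1K\mathbb Z$. Draw independent jumps with probabilities proportional to $\mathbf 1\{u=0\}+g(u)$.
>
> At time $t$, compute $y_t=\sigma(t)+\zeta_t+\eta_t$ and release $\hat c_t=\sum_{i\le t}y_i$.

The noise is symmetric and does not depend on the data, so the mechanism is continual and unbiased.

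### C. Privacy

**Proposition 2.** *In both versions, the vector $y$ is $(\epsilon,0)$-differentially private.*

*Proof.* Suppose two streams differ at time $t$. Condition on $\zeta_i$ and $\eta_i$ for all $i\ne t$. The other coordinates of $y$ are then fixed, and equal for the two streams. It suffices to show that the conditional density of $\zeta_t+\eta_t$ changes by a factor of at most $e^\epsilon$ under a shift $s$ with $|s|\le1$. In both versions,
$$g(u)\le e^{\epsilon/2}g(u+s). \tag{2}$$

In the grid version, $s$ lies on the grid and $\mathbf 1\{u=0\}\le\frac12e^\epsilon g(u+s)$. Adding (2) proves the claim, since $\frac12e^\epsilon+e^{\epsilon/2}\le e^\epsilon$.

In the real version, $\zeta_t$ is conditionally Gaussian with variance at least $w^2$. Its mean and any excess variance amount to post-processing, so we may take it to be $N(0,w^2)$, with density $\varphi$. The density of $\zeta_t+\eta_t$ is then proportional to $f=\varphi+\varphi*g$. For $|v|<2w$ we have $g(s-v)=e^{-\epsilon}/(2w)$. Also
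$$\varphi(u+v)+\varphi(u-v)=2\varphi(u)\cosh(uv/w^2)\,e^{-v^2/2w^2}\ge2\varphi(u)\,e^{-v^2/2w^2}.$$
Therefore
$$(\varphi*g)(u+s)\ge\frac{e^{-\epsilon}}{2w}\int_{-2w}^{2w}\varphi(u+v)\,dv\ge\frac{e^{-\epsilon}\varphi(u)}2\int_{-2}^2e^{-x^2/2}dx\ge1.19\,e^{-\epsilon}\varphi(u).$$
Inequality (2) is preserved by convolution with $\varphi$. It follows that
$$f(u)\le\big(e^\epsilon/1.19+e^{\epsilon/2}\big)(\varphi*g)(u+s)\le e^\epsilon f(u+s).\qquad∎$$

## IV. Utility Analysis

This section proves the upper bounds of Theorem 1. Define the jump rate $\theta$ to be $e^{-\epsilon}/w$ in the real version and $Ke^{-\epsilon}$ in the grid version.

**Proposition 3.** *Each jump satisfies $\mathbb E[e^{|\eta|}\mathbf 1\{\eta\ne0\}]\le C\theta$, and Mechanism 1 has error at most $C((w\Lambda)^q+n\theta)$. In the real version, every release has variance at most*
$$w^2H^2+0.35\,(1+2w)^3\,ne^{-\epsilon}/w. \tag{3}$$

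*Proof.* The normalizing constant of the jump distribution is at least 1, so we may integrate against $g$. In the real version, the set $kR\le|u|<(k+1)R$ has length at most 6. On it, $g\le\theta e^{-5k}/2$ and $e^{|u|}\le e^{3k+3}$. Summing over $k\ge0$ gives the first claim. In the grid version, the set $2k\le|u|<2k+2$ has at most $4K$ points, and the same calculation applies.

It follows that $\mathbb E|\eta|$ and $\mathbb E\eta^2$ are $O(\theta)$. The jumps thus contribute $O(n\theta)$ to the expected maximum error and to each variance. Combining this with (1) bounds the error. Finally, in the real version,
$$\mathbb E\eta^2\le\frac{\theta R^3}3\sum_{k\ge0}\big((k+1)^3-k^3\big)e^{-5k}\le0.35\,\theta R^3.\qquad∎$$

### A. Error Above the Critical Budget

Let $a\le1$. Then $\mu\le e$, and $\epsilon\ge10$ for large $n$. If $\mu=nKe^{-\epsilon}$, the grid version has error $O(\mu)$. Otherwise use the real version with $w=\mu^{1/q}/\Lambda\le1$. Then $(w\Lambda)^q=n\theta=\mu$, and the error is again $O(\mu)$.

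### B. Error Just Below the Critical Budget

Let $a\ge1$ and $\epsilon\ge3L/4$. For large $n$ we have $a\le L/3$ and $L\lambda/\epsilon^2=\Theta(1)$, so the target is $O(a)$. Mechanism 1 alone would accumulate about $e^a$ jumps. We use a small tree to discard them at regular intervals.

> **Mechanism 2.**
> 1. Cut the stream into segments of length $m=\lceil ne^{-2a}\rceil$. Run the BT algorithm on the segment sums with budget $a$.
> 2. Run Mechanism 1 on the stream with budget $\epsilon-a$. Use the grid version if $K\le\Lambda$, and otherwise the real version with $w=1/\Lambda$.
> 3. At each time, release the BT estimate for the completed segments plus the sum of the $y_i$ seen in the current segment.

The second budget is $\epsilon^*-2a\ge L/3\ge10$. By composition, the mechanism is $(\epsilon,0)$-private.

There are at most $e^{2a}+1$ segments, so by Fact 1 the tree contributes $O(a)$ for either value of $q$. The Gaussian noise in a release is a difference of two running sums of $\zeta$, and contributes $O(1)$.

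The jump rate is $\theta=e^{2a}/n\le2/m$. The jumps in one segment therefore have total variance $O(1)$. If $U$ is the sum of their absolute values, Proposition 3 gives $\mathbb Ee^U\le(1+C\theta)^m=O(1)$. By Jensen's inequality, the expected maximum of $U$ over all segments is at most $\ln(e^{2a}+1)+O(1)$. The total error is $O(a)$.

### C. Error at Smaller Budgets

Let $\epsilon\le3L/4$, so that $a=\Theta(L)$. Known mechanisms suffice here. The BT algorithm has error $O(L(L^2/\epsilon^2)^{q/2})$.

For $\delta>0$ we may instead add $\zeta$ alone, with $w^2=2(\epsilon+\ln(1/\delta))/\epsilon^2$. Conditioning as in Proposition 2 reduces privacy to a shift of at most 1 in $N(0,w^2)$. Put $\rho=1/(2w^2)$. The privacy loss exceeds $\epsilon$ with probability at most $\exp(-(\epsilon-\rho)^2/4\rho)\le\delta$, so the mechanism is $(\epsilon,\delta)$-private. By (1), the better of the two mechanisms has error $O(L(L\lambda/\epsilon^2)^{q/2})$.

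### D. Numerical Example

The constants in (3) are small enough to matter at the two stream lengths used in [4]. Table II evaluates (3) at $\epsilon=20$. The comparison is with independent staircase noise, whose variance is about $(e^{-\epsilon}/2)^{2/3}$ per observation [7].

**Table II.** Variance of the last release, in units of $B^2$.

| $n$ | Staircase noise | Mechanism 1 | $w$ |
|---|---|---|---|
| 150,000 | 0.15 | at most 0.014 | 0.0125 |
| 25,000,000 | 25.5 | at most 0.60 | 0.05 |

## V. Recovering a Changed Observation

### A. Informal Roadmap

Let $\chi_j\in\mathbb R^n$ be the indicator of the times $t\ge j$. Raising observation $j$ by $s$ adds $s\chi_j$ to the running sums. An attacker who subtracts the original sums from the output sees $y=z+s\chi_j$, where $z$ is the error of the mechanism.

We show that if $z$ has loss $\alpha$ and $j$ is random, the attacker can narrow $j$ down to $e^{O(1+\alpha)}$ candidates. Given $j$, the attacker can find $s$ to within $O(\alpha^{1/q}/\Lambda)$. At constant error this distinguishes about $n\min\{K,\Lambda\}$ neighbours of one stream, whereas privacy permits only about $e^\epsilon$. This accounts for the critical budget.

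### B. Contrasts

Let $N=4^h$ be the largest power of four with $3N\le n$. Then $n<12N$ and $h=\Theta(L)$. Let $W=\{N,\dots,2N-1\}$, and let $J$ be uniform on $W$.

For $0\le\ell\le2h$, *block $v$ of level $\ell$* is the set of times in $[v2^\ell,(v+1)2^\ell)$. It is *central* if it lies in $W$. Time $j$ lies in block $j_\ell=\lfloor j/2^\ell\rfloor$.

The *summary* of a vector on a block is its mean there if $q=2$, and its maximum there if $q=1$. For a central block $v$, the *contrast* $d_{\ell,v}(z)$ is the summary of $z$ on block $v+1$ minus its summary on block $v-1$. Both summaries commute with adding a constant, so
$$d_{\ell,v}(z+s\chi_j)=\begin{cases}d_{\ell,v}(z)+s,&v=j_\ell,\\ d_{\ell,v}(z),&|v-j_\ell|\ge2.\end{cases} \tag{4}$$
Define the *path energy* $P(z,j)=\sum_{\ell=0}^{2h}|d_{\ell,j_\ell}(z)|^q$.

**Proposition 4.** *For every $z$, we have $\mathbb E_JP(z,J)\le C_0\operatorname{loss}_q(z)$, where $C_0=2300$.*

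*Proof.* Work on the times in $[0,3N)$. Let $\bar z_k$ be the vector that equals, on each block of level $k$, the summary of $z$ there. Put $x_k=\bar z_k-\bar z_{k+1}$ for $k<2h$, and $x_{2h}=\bar z_{2h}$. Then $x_k$ is constant on blocks of level $k$, and $\bar z_\ell=\sum_{k\ge\ell}x_k$. Moreover,
$$\sum_k\|x_k\|_q^q\le12N\operatorname{loss}_q(z). \tag{5}$$
For $q=2$ this holds because the $x_k$ are orthogonal. For $q=1$ we have $x_k\le0$ when $k<2h$. Those terms therefore telescope to $\|\bar z_{2h}-\bar z_0\|_1\le6N\operatorname{loss}_1(z)$, and the last term is at most $3N\operatorname{loss}_1(z)$.

For a vector $x$ with constant value $x[v]$ on each block $v$ of level $\ell$, define the seminorm
$$|x|_\ell=\Big(\sum_v2^\ell\,\big|x[v+1]-x[v]\big|^q\Big)^{1/q}.$$
For $k\ge\ell$ we have $|x_k|_\ell=2^{(\ell-k)/q}|x_k|_k\le2\cdot2^{(\ell-k)/q}\|x_k\|_q$. A contrast is a sum of two consecutive differences of $\bar z_\ell$, so
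$$\Big(\sum_{v\text{ central}}2^\ell|d_{\ell,v}(z)|^q\Big)^{1/q}\le2|\bar z_\ell|_\ell\le4\sum_{k\ge\ell}2^{(\ell-k)/q}\|x_k\|_q.$$
Raise this to the power $q$ and sum over $\ell$. The left side becomes $N\,\mathbb E_JP(z,J)$. By Young's convolution inequality and (5), the right side is at most $(4/(1-2^{-1/q}))^q\cdot12N\operatorname{loss}_q(z)$. ∎

### C. Finding the Time of the Change

**Proposition 5.** *One can assign a probability distribution $\pi_y$ on $W$ to each $y\in\mathbb R^n$, and a number $G(z,j)\ge0$ to each $z\in\mathbb R^n$ and $j\in W$, so that*
$$\mathbb E_JG(z,J)\le48C_0\operatorname{loss}_q(z)$$
*and, for all $s\ge1/2$,*
$$\pi_{z+s\chi_j}(j)\ge\tfrac1{75}e^{-267\,G(z,j)}.$$

*Proof.* Let $\omega(k)=(1+|k|)^{-2}$, so that $\sum_{k\in\mathbb Z}\omega(k)<3$. Say that a central block *fires* if its contrast for $y$ is at least $1/4$.

We define $\pi_y$ by a random walk down the levels. Start at the only central block of level $2h$, namely $v_{2h}=1$. Given $v_{\ell+1}$, put $o=2v_{\ell+1}$. The candidates at level $\ell$ are all the firing blocks, together with $o$ if no firing block is within distance 3 of $o$. Choose $v_\ell$ among the candidates $v$ with probability proportional to $\omega(v-o)$. At the end, output $t\in W$ with probability proportional to $\omega(t-v_0)$.

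Now let $y=z+s\chi_j$. Call a central block *noisy* if $|d_{\ell,v}(z)|\ge1/4$, and put
$$G_\ell=\sum_{v\text{ noisy at level }\ell}\omega(v-j_\ell),\qquad G=\sum_{\ell<2h}G_\ell.$$
Averaging over $J$ gives $\mathbb EG_\ell\le3\Pr[J_\ell\text{ is noisy}]\le48\,\mathbb E|d_{\ell,J_\ell}(z)|^q$. The first claim follows from Proposition 4.

Call level $\ell$ *good* if $j_\ell$ fires, and *bad* otherwise. Level $2h$ counts as good. By (4), a firing block at distance at least 2 from $j_\ell$ is noisy. Also by (4), $j_\ell$ is noisy at every bad level, so there are at most $G$ bad levels.

Consider the event that $|v_\ell-j_\ell|\le1$ at every good level, that $|v_\ell-2v_{\ell+1}|\le3$ at every bad level, and that the output is $j$. We bound the probability of each requirement given the earlier ones.

*A bad level.* Some candidate is within distance 3 of $o$, and so has weight at least $1/16$. The probability is at least $1/48$.

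*A good level after a good level.* Here $|o-j_\ell|\le3$ and $j_\ell$ fires. Thus all candidates fire, and $j_\ell$ has weight at least $1/16$. Every candidate $v$ with $|v-j_\ell|\ge2$ is noisy and satisfies $\omega(v-o)\le16\,\omega(v-j_\ell)$. The probability is at least $1/(1+256G_\ell)\ge e^{-256G_\ell}$.

*A good level after a maximal run of $r\ge1$ bad levels.* On a bad level, the distance $e_k=|v_k-j_k|$ satisfies $e_k\le2e_{k+1}+4$. It was at most 1 before the run, so it is at most $5\cdot2^r-4$ at the end of the run. Hence $1+|o-j_\ell|\le10\cdot2^r$, and the walk moves to $j_\ell$ with probability at least $4^{-r}/300$.

*The output after a maximal run of $r\ge0$ bad levels.* By the same distance bound, the probability is at least $4^{-r}/75$.

The product of these bounds is at least $\frac1{75}(48\cdot4\cdot300)^{-G}e^{-256G}$. Since $48\cdot4\cdot300<e^{11}$, the second claim follows. ∎

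### D. Finding the Size of the Change

Fix $\alpha>0$ and put
$$\kappa=2\,(1600\,C_0\,\alpha/h)^{1/q}.$$
Let $\psi(x)$ be $x/\kappa$ clipped to $[-1,1]$. For $0\le i<h$, let $b_i=j_{2i}-4j_{2i+2}$ be the $i$th base-four digit of $j$. Define
$$T(y,j)=\sum_{i=0}^{h-1}\big(\mathbf 1\{b_i=1\}-\mathbf 1\{b_i=3\}\big)\,\psi\big(d_{2i,\,4j_{2i+2}+1}(y)\big).$$
By (4), adding $s\chi_j$ to $y$ shifts the $i$th contrast by $s$ when $b_i=1$ and leaves it unchanged when $b_i=3$. The terms with digit 3 serve to cancel the bias caused by clipping.

**Definition 3 (Typical Pair).** A pair $(z,j)$ is *typical* if at least $3h/16$ of the digits $b_i$ equal 1, $P(z,j)\le100C_0\alpha$, and $|T(z,j)|\le4\sqrt h$.

**Proposition 6.** *For sufficiently large $h$:*

1. *For every $z$ and $x>0$, $\Pr_J[|T(z,J)|\ge x]\le2e^{-x^2/2h}$.*
2. *If $Z$ is independent of $J$ and $\mathbb E\operatorname{loss}_q(Z)\le\alpha$, then $(Z,J)$ is typical with probability at least $0.97$.*
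3. *If $(z,j)$ is typical, then for every real $s$,*
$$|T(z+s\chi_j,j)-T(z,j)|\ge\frac h8\min\Big\{\frac{|s|}\kappa,\frac12\Big\}.$$
4. *For every $y$ and $j$, the set of $s$ for which $(y-s\chi_j,j)$ is typical has diameter at most $64\kappa/\sqrt h=O(\alpha^{1/q}/\Lambda)$.*

*Proof.* Reveal the digits of $J$ from the most significant downwards. They are independent and uniform, and the $i$th contrast depends only on the digits above $b_i$. The terms of $T(z,J)$ are therefore martingale differences bounded by 1. Azuma's inequality gives (1).

For (2), each condition in Definition 3 fails with probability at most $0.01$. This follows from the law of large numbers for the first, from Proposition 4 and Markov's inequality for the second, and from part (1) for the third.

For (3), note that $100C_0\alpha=(h/16)(\kappa/2)^q$. When $b_i=1$, the $i$th contrast is $d_{2i,j_{2i}}(z)$, which appears in $P(z,j)$. At most $h/16$ of these exceed $\kappa/2$ in magnitude, so at least $h/8$ do not. Each of the corresponding terms moves by at least $\min\{|s|/\kappa,1/2\}$ in the direction of $s$. No term moves in the opposite direction.

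For (4), let $s$ and $s'$ belong to the set. Part (3) gives $\min\{|s-s'|/\kappa,1/2\}\le64/\sqrt h$, and the right side is less than $1/2$ for large $h$. ∎

## VI. Optimality

We now prove the lower bounds of Theorem 1. Let $M$ be $(\epsilon,\delta)$-private. Draw $\sigma$ uniformly from $X_K^n$, and draw $J$ independently. Obtain $\sigma'$ by resampling observation $J$. Put
$$S=\sigma(J)-\sigma'(J),\qquad Z=M(\sigma)-c(\sigma),\qquad Z'=M(\sigma')-c(\sigma').$$
The vectors $Z$ and $Z'$ have the same distribution, and each is independent of $J$. Given $(\sigma',Z',J)$, the value $S$ is uniform on a translate of $X_K$. A direct count gives $\Pr[S\ge1/2]\ge1/8$ for every $K$.

We have $M(\sigma)-c(\sigma')=Z+S\chi_J$. Applying privacy conditionally on $(\sigma,\sigma',J)$ gives, for every measurable $\mathcal A$,
$$\Pr[(Z+S\chi_J,J,S)\in\mathcal A]\le e^\epsilon\Pr[(Z',J,S)\in\mathcal A]+\delta. \tag{6}$$

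### A. Large Budgets

**Proposition 7.** *Let $n$ be sufficiently large, $\delta\le1/100$ and $\alpha>0$. If $\mathbb E\operatorname{loss}_q(Z)\le\alpha$, then*
$$ne^{-\epsilon}\le C\alpha\,e^{C\alpha}\Big(\frac1K+\frac{\alpha^{1/q}}\Lambda\Big). \tag{7}$$

*Proof.* Put $G^*=4800C_0\alpha$. Let $\mathcal A$ consist of the triples $(y,j,s)$ such that:

- (i) $\pi_y(j)\ge e^{-267G^*}/75$;
- (ii) $(y-s\chi_j,j)$ is typical;
- (iii) $\operatorname{loss}_q(y)\ge1/64$, a condition imposed only if $\alpha\le1/6400$.

By Propositions 5 and 6 and Markov's inequality, the following hold together with probability at least $1/8-0.05$:
$$S\ge\tfrac12,\qquad G(Z,J)\le G^*,\qquad(Z,J)\text{ is typical},\qquad\operatorname{loss}_q(Z)\le100\alpha.$$
In that case $(Z+S\chi_J,J,S)$ satisfies (i) and (ii). To check (iii), use the norm $\operatorname{loss}_q^{1/q}$. Since $J<2n/3$, the vector $S\chi_J$ has norm at least $1/4$. When (iii) is imposed, $Z$ has norm at most $1/8$, so the sum has norm at least $1/8$. The left side of (6) is therefore at least $0.075$.

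We bound the right side in three steps. The vector $Z'$ satisfies (iii) with probability at most $6400\alpha$, by Markov's inequality if the condition is imposed and trivially otherwise. Given $(\sigma',Z')$, at most $75e^{267G^*}$ of the $N$ values of $J$ satisfy (i). Given $J$ as well, (ii) confines $S$ to a set of diameter $O(\alpha^{1/q}/\Lambda)$, which has probability at most $1/K+O(\alpha^{1/q}/\Lambda)$. Multiplying these bounds and substituting in (6) gives (7). ∎

If $\alpha\le1$, inequality (7) gives $\alpha=\Omega(\mu)$. Thus $\alpha=\Omega(\min\{1,\mu\})$ in all cases. This proves the lower bound for $a\le1$, where $\mu\le e$.

For $a\ge1$ we have $\mu\ge1$, so $\alpha=\Omega(1)$. Inequality (7) also gives $e^a\le Ce^{C\alpha}$. Together these imply $\alpha=\Omega(a)$. Let $\gamma=10^{-5}$. When $\epsilon\ge\gamma L$ we have $L\lambda/\epsilon^2=O(1)$, so Theorem 1 is proved in this range.

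This argument needs accuracy only on average over independent uniform observations. It therefore also applies when utility is averaged over the stream distribution, as it is in [4].

### B. Smaller Budgets

Let $1\le\epsilon\le\gamma L$. Since $\{0,1\}\subseteq X_K$, it suffices to treat binary streams.

**Proposition 8.** *In this range, every $(\epsilon,\delta)$-private mechanism with $\delta\le1/100$ has error $\Omega(L(L\lambda/\epsilon^2)^{q/2})$.*

*Proof.* Suppose the error is at most $\alpha_0>0$. Put
$$\lambda'=\min\{\gamma L,\ \epsilon+\tfrac12\ln(1/\delta)\},\qquad k=\lfloor\lambda'/\epsilon\rfloor\ge1.$$
Then $\lambda'=\Theta(\lambda)$ and $k\ge\lambda'/(2\epsilon)$.

We build a mechanism for $n'=\lfloor n/(2k)\rfloor$ bits. Replace each bit by $k$ copies followed by $k$ zeros, pad with zeros, and run the given mechanism. Average its outputs over each of these runs of $k$ zeros, and divide by $k$. By convexity, the new error is at most $\alpha=4\alpha_0/k^q$. The new mechanism is $(\lambda',0.16)$-private, because
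$$\delta\sum_{i<k}e^{i\epsilon}\le1.6\,\delta e^{(k-1)\epsilon}\le1.6\sqrt\delta.$$

Apply Section V with length $n'$ and this $\alpha$. Since $k\le L$, we have $h\ge L/2$ for large $n$. Put
$$x=\frac h8\min\Big\{\frac1\kappa,\frac12\Big\}-4\sqrt h.$$
With probability at least $0.47$, we have $|S|=1$ and $(Z,J)$ is typical. Proposition 6 then gives $|T(Z+S\chi_J,J)|\ge x$. If $x>0$, inequality (6) and part (1) of Proposition 6 yield
$$0.47\le2e^{\lambda'-x^2/2h}+0.16.$$
Since $\lambda'\ge1$, we obtain $x\le\sqrt{6h\lambda'}$, whatever the sign of $x$. Hence
$$\min\{1/\kappa,1/2\}\le56\sqrt{\lambda'/h}\le56\sqrt{2\gamma}<1/2.$$
It follows that $\kappa\ge\sqrt{h/\lambda'}/56$, and so $\alpha=\Omega(h(h/\lambda')^{q/2})$. Multiplying by $k^q/4$ gives the claim. ∎

This completes the proof of Theorem 1.

### C. Error with High Probability

The same tools treat guarantees of the $(\alpha,\beta)$ form, taken over all releases at once.

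**Proposition 9.** *Let $K=\infty$, $\delta\le1/100$ and $1/n\le\beta\le1/100$, with $n$ sufficiently large. Suppose $nL^{3/2}e^{-\epsilon}\le\beta$. The least maximum error that an $(\epsilon,\delta)$-private mechanism can guarantee with probability $1-\beta$ on every stream is $\Theta(nL^{3/2}e^{-\epsilon}/\beta)$.*

*Proof.* Use Mechanism 1 with $w=Cne^{-\epsilon}/\beta\le1$. For a suitable $C$, Proposition 3 shows that no jump occurs with probability at least $1-\beta/2$. With the same probability, all Gaussian running sums have magnitude at most $wH\sqrt{2\ln(4n/\beta)}=O(wL^{3/2})$.

Conversely, let $\alpha>0$ be a guaranteed bound. There is nothing to prove if $\alpha\ge1/4$. Otherwise repeat the proof of Proposition 7 with $q=1$, replacing (iii) by $\operatorname{loss}_1(y)>\alpha$. Apply Markov's inequality conditionally on the event $\operatorname{loss}_1(Z)\le\alpha$, which is independent of $J$ and has probability at least $0.99$. On this event, $S\ge1/2$ implies the new condition (iii). The left side of (6) is again at least $0.075$, while $Z'$ satisfies (iii) with probability at most $\beta$. We obtain $ne^{-\epsilon}\le C\beta\alpha/L^{3/2}$. ∎

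## VII. Related Work

The BT algorithm is due to Dwork et al. [2] and Chan et al. [3]. Perrier et al. [4] adapted it to real-valued streams with a conservative bound, and later work refined the choice of threshold [10], [11]. Those papers reduce the scale of the problem, while Theorem 1 gives the optimal error at a fixed scale. Our mechanisms can replace the BT algorithm after any such truncation.

The closest lower bounds are recent. Bairaktari, Dahl and Larsen [5] proved that the BT algorithm has the optimal dependence on $n$ in maximum error for $\epsilon<1$. Harrison and Leeman [6] obtained tight bounds for both of our error measures for all $\epsilon\le1$ and $\delta\le1/4$. Upadhyay [12] gives an exposition of a related proof.

Several of our tools have precedents there. Accumulating differences of block maxima along a tree, and comparing blocks that avoid the changed position, appear in [5]. A score on a four-ary tree with a telescoping potential appears in [6]. Our statistic $T$ is of this kind, and Proposition 8 should be read as extending their bounds to $\epsilon\le\gamma\ln n$. A randomized search for the changed position is also used in [5], following Ghazi et al. [13]. That search needs only to beat uniform guessing by a power of $n$. The new feature of Proposition 5 is a success probability independent of $n$, which is what locates the critical budget. Its weights are modelled on the $g^*$ function of Littlewood–Paley theory.

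Large budgets have mainly been studied for a single release. The staircase distribution was found by Geng and Viswanath [7] and by Soria-Comas and Domingo-Ferrer [8]. Our jumps have this shape, and the grid version of Mechanism 1 is essentially discrete staircase noise. For one number, the contrast between $e^{-\epsilon}$ for integers and $e^{-2\epsilon/3}$ for reals is known; see also [14], [15]. Multidimensional staircase mechanisms [16], [17] protect against every shift in a norm ball. Mechanism 1 uses the fact that adjacent streams produce shifts along only $n$ line segments.

The correlated Gaussian noise comes from Fichtenberger, Henzinger and Upadhyay [9]. Obtaining pure privacy by occasionally mixing in a broad distribution is also a known idea [18]. Here the mixing is done separately at each time and is analysed through the conditional variance of the Gaussian noise.

## VIII. Conclusion

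We have determined the optimal error of private running sums for $\epsilon\ge1$, on binary, quantized and real-valued streams. Real values cost only a constant factor more than bits until the budget approaches $\ln n$. Beyond that point they are strictly harder, and the optimal mechanism combines correlated Gaussian noise with rare jumps. In this range a conservative bound is also cheaper than rescaling suggests. In mean squared error, overestimating $B$ by a factor $f$ is offset by adding about $3\ln f$ to the budget, whereas the BT algorithm needs the budget multiplied by $f$.

The constants in our lower bounds, including $n_0$, are large and have not been optimized. The exact leading constant above the critical budget remains open, as does the critical budget for sliding windows and decaying sums.
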